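# A Multiplier-Free Convergence Proof for Minibatch Perceptron and MIRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch perceptron and minibatch MIRA (with a slack variable) stop on separable data after at most $R^2/\delta^2$ updates, whatever the minibatch size (Zhao and Huang, 2013). However, the original analysis needs two inductions per learner, the Jensen and Cauchy–Schwarz inequalities, and a Lagrangian. We instead give one short proof for both learners, with a single induction and none of these tools. Its point is that a minibatch update makes at least as much progress as the worst of its single-constraint perceptron steps. We also show that without the slack variable, the bound for MIRA holds for constant losses but is false in general, and we prove a corrected bound.

## 1 Introduction

The structured perceptron (Collins, 2002) and $k$-best MIRA (McDonald et al., 2005) change their model after each example. Zhao and Huang (2013) let them decode a whole minibatch first, which makes training easy to parallelize. Their main theoretical result is that the classical bound $R^2/\delta^2$ on the number of updates survives this change. It is stated as Theorem 1 for the perceptron and Theorem 2 for MIRA.

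Such bounds are usually proved in one of two ways. The first, due to Novikoff (1962) and followed by Zhao and Huang, traps the norm of the model between a lower and an upper bound. The second, which goes back to Ridgway (1962), tracks only the distance from the model to a fixed separator. It gives the simplest proof we know for batch perceptron updates (Tyurin, 2024).

Both proofs work with the update written as a weighted sum of constraint vectors. MIRA is not defined that way, so the weights must first be extracted from its quadratic program as Lagrange multipliers.

We instead never solve for the update. Each constraint *proposes* an ordinary perceptron step. Completing a square shows that MIRA picks a center of these proposals, just as the perceptron picks their centroid. Neither center can be farther from the separator than every proposal is, so only one proposal has to be analyzed.

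Our contributions are as follows:

- We prove both theorems of Zhao and Huang by one argument, with the same hypotheses and constant, for the updates that their proofs analyze (Section 3.1). The gain over the best earlier argument is that MIRA no longer needs an analysis of its own. For the perceptron alone, our proof is shorter than theirs but only on a par with Tyurin's (Section 6).
- We examine their remark that MIRA's slack variable can be dropped. The bound then acquires the ratio of the largest to the smallest loss (Section 3.2), and no bound in $R$ and $\delta$ alone is possible (Section 5.2).

## 2 Online Learning: Perceptron and MIRA

Let $D$ be a finite training set and $\mathbf\Phi$ a feature map. A *constraint* consists of an example $(x,y)\in D$ and an incorrect label $z$ for it. It has an *update vector* $\mathbf v=\mathbf\Phi(x,y)-\mathbf\Phi(x,z)$ and a loss $\ell(y,z)$. A model $\mathbf w$ *violates* it if $\mathbf w\cdot\mathbf v\le0$.

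On each example, the perceptron collects the constraint of the top-scoring label if that label is incorrect. MIRA collects the violated constraints among the $k$ best labels. In both cases only violated constraints are collected.

Suppose the collected constraints have vectors $\mathbf v_1,\dots,\mathbf v_a$ and losses $\ell_1,\dots,\ell_a$, where $a\ge1$. The **perceptron** replaces $\mathbf w$ by $\mathbf w'=\mathbf w+\frac1a\sum_i\mathbf v_i$. **MIRA**, in the relaxed form of Zhao and Huang (2013, Section 3.2), takes $\mathbf w'$ to be the optimal $\mathbf s$ in

$$\min_{\mathbf s,\ \xi\in\mathbb R}\ \|\mathbf s-\mathbf w\|^2+\xi\qquad\text{s.t.}\quad \mathbf s\cdot\mathbf v_i\ge\ell_i-\xi\ \text{ for all } i.\tag{1}$$

These two rules have a common description. Define the *proposals*

$$\mathbf q_i=\mathbf w+\eta\mathbf v_i,$$

with $\eta=1$ for the perceptron and $\eta=\frac12$ for MIRA.

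1. The perceptron's $\mathbf w'$ is the centroid of the proposals, so it minimizes $\sum_i\|\mathbf s-\mathbf q_i\|^2$.
2. In (1), the best slack for a given $\mathbf s$ is $\max_i(\ell_i-\mathbf s\cdot\mathbf v_i)$. So MIRA's $\mathbf w'$ minimizes
$$\max_i\big(\|\mathbf s-\mathbf w\|^2-\mathbf s\cdot\mathbf v_i+\ell_i\big)=\max_i\big(\|\mathbf s-\mathbf q_i\|^2+b_i\big),$$
where $b_i=\ell_i+\|\mathbf w\|^2-\|\mathbf q_i\|^2$ does not depend on $\mathbf s$.

Either objective strictly decreases if all the distances $\|\mathbf s-\mathbf q_i\|$ do. Hence, for both learners,

$$\text{no point is strictly closer than }\mathbf w'\text{ to every proposal.}\tag{2}$$

This is all we need to know about the updates.

## 3 Serial Minibatch

The minibatch learner starts at $\mathbf w=\mathbf 0$ and cycles through $D$ in groups of $m$ examples. It decodes a whole group under the current model, pools the constraints, and makes one update if there are any. It stops after a pass without an update.

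### 3.1 Convergence of Minibatch Perceptron and MIRA

The set $D$ is **separable with margin** $\delta>0$ if some unit vector $\mathbf u$ has $\mathbf u\cdot\mathbf v\ge\delta$ for every update vector $\mathbf v$. It has **radius** $R>0$ if $\|\mathbf v\|\le R$ for every such $\mathbf v$.

**Theorem 1** (Zhao and Huang, 2013, Theorems 1 and 2). *Let $D$ be separable with margin $\delta$ and radius $R$. For every minibatch size, every $k$ and every loss function, minibatch perceptron and minibatch MIRA with update (1) each stop after at most $R^2/\delta^2$ updates.*

*Proof.* Fix the target $\mathbf p=(\eta R^2/\delta)\,\mathbf u$, and consider an update from $\mathbf w$ to $\mathbf w'$.

1. *Some proposal is at least as far from $\mathbf p$ as $\mathbf w'$ is.* Otherwise, for every $i$,
$$2(\mathbf q_i-\mathbf w')\cdot(\mathbf p-\mathbf w')=\|\mathbf q_i-\mathbf w'\|^2+\|\mathbf w'-\mathbf p\|^2-\|\mathbf q_i-\mathbf p\|^2>0.$$
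A short enough step from $\mathbf w'$ toward $\mathbf p$ would then get strictly closer to all of the finitely many proposals,¹ contradicting (2).

2. *That proposal makes progress.* Calling it $\mathbf q_i$, we have
$$\begin{aligned}
\|\mathbf w'-\mathbf p\|^2&\le\|\mathbf w+\eta\mathbf v_i-\mathbf p\|^2&&\text{(step 1)}\\
&=\|\mathbf w-\mathbf p\|^2+2\eta\,\mathbf w\cdot\mathbf v_i-2\eta\,\mathbf p\cdot\mathbf v_i+\eta^2\|\mathbf v_i\|^2\\
&\le\|\mathbf w-\mathbf p\|^2+0-2\eta^2R^2+\eta^2R^2&&\text{(violation, margin, radius).}
\end{aligned}$$

The squared distance to $\mathbf p$ starts at $\eta^2R^4/\delta^2$ and falls by at least $\eta^2R^2$ per update. So there are at most $R^2/\delta^2$ updates. □

¹ Moving $\mathbf w'$ by $\varepsilon\mathbf h$ changes its squared distance to a point $\mathbf q$ by $-2\varepsilon(\mathbf q-\mathbf w')\cdot\mathbf h+\varepsilon^2\|\mathbf h\|^2$. If $(\mathbf q-\mathbf w')\cdot\mathbf h>0$, this is negative for all small $\varepsilon>0$.

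Step 2 is the textbook estimate for a single perceptron step (Ridgway, 1962; Duda et al., 2001). The minibatch appears only in step 1, which uses nothing about the data. This explains why neither $m$ nor the losses enter the bound.

### 3.2 Convergence of MIRA without Relaxation

Zhao and Huang prove their Theorem 2 for update (1). However, its statement points to their Algorithm 3, which has no slack, and their footnote 2 says that the relaxation is dispensable. The **unrelaxed** update is

$$\mathbf w'=\operatorname*{argmin}_{\mathbf s}\|\mathbf s-\mathbf w\|^2\qquad\text{s.t.}\quad\mathbf s\cdot\mathbf v_i\ge\ell_i\ \text{ for all }i.\tag{3}$$

For this update the bound $R^2/\delta^2$ can fail (Section 5.2). The following replacement is independent of Theorem 1.

**Theorem 2.** *Let $D$ be separable with margin $\delta$ and radius $R$, and let the losses of all constraints lie in $[\lambda,L]$ with $\lambda>0$. Then minibatch MIRA with update (3) stops after at most $(L/\lambda)R^2/\delta^2$ updates. In particular, for constant losses the bound is $R^2/\delta^2$.*

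*Proof.* The target $\mathbf p=(L/\delta)\mathbf u$ is always feasible in (3), so the update is well defined. Write $\mathbf d=\mathbf w'-\mathbf w$.

1. Any constraint of the minibatch has $\mathbf w'\cdot\mathbf v_i\ge\lambda$ and $\mathbf w\cdot\mathbf v_i\le0$. Hence $R\|\mathbf d\|\ge\mathbf d\cdot\mathbf v_i\ge\lambda>0$.

2. The point $\mathbf s=2\mathbf p-\mathbf w-L\mathbf d/(R\|\mathbf d\|)$ is feasible, because $\mathbf s\cdot\mathbf v_i\ge2L-0-L\ge\ell_i$ for all $i$. The segment from $\mathbf w'$ to $\mathbf s$ is therefore feasible, and none of its points is closer to $\mathbf w$ than $\mathbf w'$ is. By footnote 1, $\mathbf d\cdot(\mathbf s-\mathbf w')\ge0$.

It follows that

$$\begin{aligned}
\|\mathbf w-\mathbf p\|^2-\|\mathbf w'-\mathbf p\|^2&=\mathbf d\cdot(2\mathbf p-\mathbf w-\mathbf w')\\
&=\mathbf d\cdot(\mathbf s-\mathbf w')+L\|\mathbf d\|/R&&\text{(definition of }\mathbf s)\\
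&\ge L\lambda/R^2&&\text{(steps 1 and 2).}
\end{aligned}$$

The squared distance to $\mathbf p$ starts at $L^2/\delta^2$, which gives the bound. □

## 4 Parallelized Minibatch

In the synchronous parallel learner, several processors decode parts of one minibatch under the same model, and a single update follows. The pooled constraints are those of the serial learner, however the examples are assigned to processors. Theorems 1 and 2 thus hold for any number of processors, with or without load-balancing.

## 5 Examples

We test the bounds on two datasets with $n$ examples and $m=1$. Example $j$ has just two labels, and hence one update vector $\mathbf v_j$. MIRA uses $k=2$, so it always sees the incorrect label.

### 5.1 Tightness of the Bound

In this standard example, $\mathbf v_1,\dots,\mathbf v_n$ are orthonormal, all losses are 1, and ties go to the incorrect label. Then $R=1$ and $\delta=1/\sqrt n$. Under each of the three update rules, the model lies in the span of $\mathbf v_1,\dots,\mathbf v_{j-1}$ when example $j$ first arrives, so that example is violated. This gives $n=R^2/\delta^2$ updates.

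### 5.2 Unrelaxed MIRA with Growing Losses

Let $\mathbf v_j=(1,\,2(-1)^j)$, and give example $j$ the loss $2^j$. This is the Hamming loss between two label sequences of length $2^j$ that disagree everywhere. With $\mathbf u=(1,0)$ we get $R^2/\delta^2=5$ for every $n$.

We claim that update (3) fires on all $n$ examples of the first pass. We show by induction that when example $j$ arrives,

$$\mathbf w\cdot\mathbf v_j\le0\qquad\text{and}\qquad\mathbf w\cdot\mathbf v_{j+1}\le2^{j-1}.$$

This holds for $j=1$, since $\mathbf w=\mathbf 0$. If it holds for $j$, the update is $\mathbf w'=\mathbf w+\tau\mathbf v_j$ with $\tau=(2^j-\mathbf w\cdot\mathbf v_j)/5\ge2^j/5$. Since $\mathbf v_j\cdot\mathbf v_{j+1}=-3$ and $\mathbf v_{j+2}=\mathbf v_j$,

$$\mathbf w'\cdot\mathbf v_{j+1}\le2^{j-1}-\tfrac35\,2^j<0\qquad\text{and}\qquad\mathbf w'\cdot\mathbf v_{j+2}=2^j.$$

This completes the induction. Already $n=6$ exceeds $R^2/\delta^2$, and letting $n$ grow rules out every bound that depends on $R$ and $\delta$ alone.

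## 6 Related Work and Discussions

The closest proof is that of Tyurin (2024, Theorem 5.3), who combines Ridgway's potential with Jensen's inequality for a perceptron that averages over all misclassified examples. The table compares the ingredients of the three proofs.

| | Zhao and Huang | Tyurin | Theorem 1 here |
|---|---|---|---|
| Learners covered | both, separately | perceptron | both, together |
| Inductions | two per learner | one | one |
| Cauchy–Schwarz | yes | no | no |
| Jensen | yes | yes | no |
| Treatment of MIRA | Lagrange multipliers | none | completing a square |

For the perceptron alone, our step 1 says only that a ball containing some points contains their centroid. We regard that case as a rearrangement of the known argument. The real saving is for MIRA, where the multipliers and every estimate on a weighted sum disappear. We have not seen this route to the MIRA bound elsewhere. Shared-slack updates have also been analyzed through duality (Amit et al., 2008). They can be treated as proximal steps as well (cf. Kulis and Bartlett, 2010), which requires the proximal optimality inequality and a separate one-step estimate.

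The geometric ingredients are old. For Ridgway's argument, see Block and Levin (1970) and Bauschke and Tung (2026). Property (2) and step 1 are in the spirit of Fejér (1922), who observed that a point outside the convex hull of a compact set can be moved closer to all of the set at once; see also Kalantari (2012). By that observation, updates satisfying (2) are convex combinations of the proposals. Such updates are covered by Crammer and Singer (2003) and Dror and Reichart (2016) in their respective settings, so we claim no new generality. Absorbing linear terms into squared distances is the device behind power diagrams (Aurenhammer, 1987). Theorem 2 refines the projection argument of Agmon (1954) and Motzkin and Schoenberg (1954), which also underlies the passive-aggressive bounds of Crammer et al. (2006).

## 7 Conclusions and Future Work

Minibatch perceptron and relaxed minibatch MIRA converge for the same reason: each picks a center of ordinary perceptron steps, and that center does no worse than the worst of them. Unrelaxed MIRA also converges when the losses are positive, but its bound must depend on them.

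One question is left open here. The bound of Theorem 2 is linear in $L/\lambda$, whereas our example forces only logarithmic growth, and we have not determined the exact dependence.
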